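# Online Robust PCA with Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online Principal Component Analysis (PCA), an algorithm repeatedly commits to a $k$-dimensional subspace of $\mathbb R^n$ and pays the squared distance from the next data point to that subspace. For $k\le n/2$ the minimax regret is $\Theta(\sqrt{kB}+k)$, where $B$ bounds the loss of the best subspace. The known proofs depend on the squared distance being linear in the projection matrix. The losses used in robust PCA, beginning with the distance itself, are neither linear nor convex.

We show that the minimax regret is nevertheless $\Theta(\sqrt{kB}+k)$ for every loss in a broad smooth class. The class contains all powers $p>0$ of the distance and the Huber, Cauchy and Tukey losses. The bound does not depend on $n$ or on the number of trials $T$, even logarithmically, and the upper bound also holds for affine subspaces. The algorithm runs Matrix Exponentiated Gradient on symmetric tensors, where nonlinear functions of the distance become linear.

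Smoothness cannot be dropped. For every Lipschitz function of the squared distance we prove regret $O(\sqrt{kT\log(2T/k)})$, and we give an increasing piecewise linear loss that forces regret $\Omega(\sqrt{kT\log k})$. These results concern regret only: the algorithms are not computationally efficient.

**Keywords:** online learning, regret bounds, robust PCA, subspace approximation, Matrix Exponentiated Gradient algorithm, sequential Rademacher complexity

## 1. Introduction

PCA summarizes points $x_1,\dots,x_T$ in the unit ball of $\mathbb R^n$ by a $k$-dimensional subspace. If $P$ is the projection matrix of the subspace, a point $x$ is charged

$$\|x-Px\|^2=\operatorname{tr}\big((I-P)\,xx^\top\big).\tag{1.1}$$

In the online problem, a random subspace is chosen before each point is seen. The *regret* is the expected total loss of the algorithm minus the total loss of the best fixed subspace.

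Because (1.1) is linear in $I-P$, an algorithm only has to maintain the mean of its random projection matrix. Warmuth and Kuzmin (2008) update this mean with the Matrix Exponentiated Gradient (MEG) algorithm. Nie, Kotłowski and Warmuth (2016) showed that its regret is $O(\sqrt{kB}+k)$ when the best subspace has loss at most $B$, and that this is optimal for $k\le n/2$. So although subspaces have $k(n-k)$ degrees of freedom, they are as easy to compete with as $2^{k}$ experts.

Is this a property of subspaces, or of the identity (1.1)? The question matters because the squared distance is sensitive to outliers. Robust PCA replaces it by

$$\varphi\big(\|x-Px\|^2\big),\tag{1.2}$$

where $\varphi(u)=\sqrt u$, or $\varphi(u)=u^{p/2}$, or $\varphi$ comes from an M-estimator. The mean projection matrix then no longer determines the expected loss.

Two general methods apply to (1.2), and neither answers the question. Exponential weights over a net of subspaces pays for all $k(n-k)$ degrees of freedom. The contraction inequality for sequential Rademacher complexity gives regret $O(\sqrt{kT}\log^{3/2}T)$, but only for Lipschitz $\varphi$. This excludes every power $p<2$, and the bound does not improve when $B$ is small.

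We show that the optimal regret of PCA survives for all smooth losses. The main observation is that the loss can be made linear again in a larger space. Let $u$ be the squared distance from $x$ to the subspace. For every scale $N>0$ there are a density matrix $\rho$, depending only on the subspace, and a matrix $0\preceq H\preceq I$, depending only on $x$, with

$$\operatorname{tr}(\rho H)=\frac{Nu}{1+Nu}.$$

The relative entropy from $\rho$ to a fixed prior is $O(k\log(2+N))$, whatever the dimension. We regard the right-hand side as the bias of a coin. The loss can be estimated from tosses of such coins, and tensor products turn the estimates into linear losses for MEG. Since the scale enters only logarithmically, the singularity of $\sqrt u$ at zero costs only a constant factor.

### 1.1 Related Work and Our Contribution

The closest work is Nie et al. (2016), which treats $\varphi(u)=u$ and anticipates an extension to centered PCA. Recent results on limited memory (Buzaglo et al., 2026) and bandit feedback (Blanchard et al., 2026) also concern the linear loss.

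For the losses (1.2), Clarkson and Woodruff (2015) study the batch problem. Woodruff and Yasuda (2023) study online subset selection, where the goal is an approximation guarantee rather than regret. Gogate et al. (2026) use projection and discretization to get regret $\tilde O(T^{3/4})$ for the related problem of online clustering. For i.i.d. data and general integer powers, the bound of Bucarelli et al. (2023) gives excess risk $\tilde O(k/\sqrt T)$ for a single subspace.

We prove three results.

1. For every smooth loss, the minimax regret is $\Theta(\sqrt{kB}+k)$ when $k\le n/2$ (Corollary 4.2). The upper bound also covers centered PCA. By online-to-batch conversion, it gives a randomized learner with excess risk $O(\sqrt{k/T})$ for every power $p>0$.
2. For every Lipschitz $\varphi$, the minimax regret is $O(\sqrt{kT\log(2T/k)})$ (Theorem 3.3).
3. This logarithm is necessary, even for a loss whose slope stays between $1/2$ and $3/2$ (Theorem 4.3).

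The third result also shows that the logarithmic overhead in the sequential contraction inequality of Rakhlin et al. (2015b) cannot in general be replaced by a constant. Block et al. (2021) remove that overhead under additional growth conditions on the class.

Several tools come from elsewhere. The matrices $\rho$ are the thermal states of quantum optics (see Weedbrook et al., 2012), whose entropy Minervini et al. (2026) use as a regularizer for semidefinite programs. MEG was applied to quantum states by Aaronson et al. (2018). Our expansion of a function in coin tosses follows Nacu and Peres (2005), and using one learning rate per level of accuracy is a form of algorithmic chaining (Gaillard and Gerchinovitz, 2015). Theorem 3.3 uses the residual-thresholding procedure of Boutsidis et al. (2015). Theorem 4.3 adapts the tournament of Nie et al. (2016, Lemma F.3), with a random change of basis between rounds.

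### 1.2 Outline of the Paper

Section 2 defines the losses and the algorithm. Section 3 gives loss budget dependent and time dependent upper bounds. Section 4 gives lower bounds for arbitrary algorithms and compares them with the upper bounds. The main theorem is proved in Section 3, and the remaining proofs are in the appendices.

## 2. The Online Algorithm

Fix $1\le k<n$. A *flat* is a pair $F=(P,\mu)$, where $P$ is a rank $k$ projection matrix, $P\mu=0$ and $\|\mu\|\le1$. Flats are the $k$-dimensional affine subspaces that meet the unit ball. The squared distance from a point $x$ of the unit ball to $F$ is

$$u(F,x)=\|(I-P)x-\mu\|^2\in[0,4].$$

Let $\mathcal F$ be a nonempty compact set of flats. It consists of all flats in the *centered* problem, and of those with $\mu=0$ in the *uncentered* problem.

In trial $t=1,\dots,T$, the algorithm draws $F_t\in\mathcal F$ from a distribution determined by $x_1,\dots,x_{t-1}$. It then receives $x_t$ with $\|x_t\|\le 1$. We write

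$$L_{\rm alg}=\sum_t\mathbb E\,\varphi(u(F_t,x_t)),\qquad L_F=\sum_t\varphi(u(F,x_t)),\qquad \mathcal R=L_{\rm alg}-\min_{F\in\mathcal F}L_F .$$

A sequence has *loss budget* $B$ if $\min_F L_F\le B$. The algorithm may be tuned using $T$ and $B$. The *minimax regret* is the smallest worst-case regret that an algorithm can guarantee.

**Definition 2.1** *A loss is a continuous nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(u)>0$ for $u>0$. It is* regular *with constant $A$ if it is locally Lipschitz on $(0,\infty)$ and*

$$u\varphi'(u)\le A\varphi(u)\ \text{ a.e.},\qquad \sum_{j\ge0}(j+1)\,\varphi(2^{2-j})\le A .$$

*It is* smooth *if, in addition, it has a locally Lipschitz derivative on $(0,\infty)$ and $u^2|\varphi''(u)|\le A\varphi(u)$ a.e.*

The following losses are smooth for all $p,c>0$:

- the power loss $u^{p/2}$;
- the Huber loss, equal to $u$ for $u\le c$ and to $2\sqrt{cu}-c$ otherwise;
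- the Cauchy loss $\log(1+u/c)$;
- the Tukey loss $1-(1-u/c)_+^3$.

The truncated loss $\min\{u,c\}$ is regular but not smooth.

### 2.1 A Linear Representation of the Distance

A density matrix is a positive semi-definite matrix of trace one. The quantum relative entropy is

$$\Delta(W,W')=\operatorname{tr}\big(W(\log W-\log W')+W'-W\big).$$

For $N>0$, put

$$v_N(u)=\frac{Nu}{1+Nu},\qquad D(N)=2(k+1)\log(1+2N)+2 .$$

The exact representation mentioned in the introduction is infinite dimensional. We use the following truncation, proved in Appendix A.

**Lemma 2.2** *Let $N>0$ and $0<\delta\le1/2$. On some finite dimensional Euclidean space there are density matrices $\rho_F$ depending continuously on $F$, a positive definite density matrix $\pi$, and matrices $0\preceq H_x\preceq I$, such that for all flats $F$ and all $\|x\|\le1$,*

$$\big|\operatorname{tr}(\rho_FH_x)-v_N(u(F,x))\big|\le\delta,\qquad \Delta(\rho_F,\pi)\le D(N).$$

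### 2.2 The Lifted MEG Algorithm

A *test* consists of a weight $c>0$, a scale $N>0$, a number of coins $r$, and a function $G:\{0,1\}^r\to\mathbb R$. Let $\mathbb E_u$ denote expectation over independent coins $\xi=(\xi_1,\dots,\xi_r)$ of bias $v_N(u)$. For a finite list of tests, define

$$f^+(u)=\sum_{\rm tests}c\,\mathbb E_u[G(\xi)],\qquad f^-(u)=\sum_{\rm tests}c\,\mathbb E_u\big[1-e^{-G(\xi)}\big],\qquad K=\sum_{\rm tests}c\,r\,D(N).$$

Apply Lemma 2.2 at the scale of each test. Let $H_{x,\xi}$ be the $r$-fold tensor product whose $i$th factor is $H_x$ if $\xi_i=1$ and $I-H_x$ otherwise. For a small $\delta'>0$, form the block diagonal matrices

$$W_F=\delta'I+\bigoplus_{\rm tests}c\,\rho_F^{\otimes r},\qquad \widehat W_1=\bigoplus_{\rm tests}c\,\pi^{\otimes r},\qquad X_t=\bigoplus_{\rm tests}\sum_\xi G(\xi)H_{x_t,\xi}.$$

The parameter set $\mathcal W$ is the convex hull of $\{W_F:F\in\mathcal F\}$. It is a compact set of positive definite matrices. In trial $t$, *Lifted MEG* performs three steps:

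$$\begin{array}{ll}
\text{Projection step:}& W_t=\operatorname{argmin}_{W\in\mathcal W}\Delta(W,\widehat W_t),\\[2pt]
\text{Prediction step:}& \text{draw } F_t\in\mathcal F \text{ so that } \mathbb E[W_{F_t}]=W_t,\\[2pt]
\text{Descent step:}& \widehat W_{t+1}=\exp(\log W_t-X_t).
\end{array}$$

The prediction step is possible because $W_t$ is a finite mixture of the matrices $W_F$. The usual analysis of MEG gives the next lemma (Appendix B).

**Lemma 2.3** *For every finite list of tests and every $T$, the parameters $\delta,\delta'$ can be chosen so that, for all sequences and all $F\in\mathcal F$,*

$$\sum_{t=1}^T\mathbb E\,f^-(u(F_t,x_t))\le\sum_{t=1}^Tf^+(u(F,x_t))+K+1 .$$

## 3. Upper Bounds on the Regret

Lemma 2.3 leaves a problem in one real variable. We need tests for which $f^-$ is at least $\varphi$, $f^+$ is only slightly larger than $\varphi$, and $K$ is small.

### 3.1 Loss Budget Dependent Bounds for Lifted MEG

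**Theorem 3.1** *Let $\varphi$ be regular with constant $A$, and let $0<\eta\le1$. Put $\Lambda=1$ if $\varphi$ is smooth with constant $A$, and $\Lambda=1+\log(1/\eta)$ otherwise. For every $T$ there is a list of tests for which Lifted MEG satisfies*

$$L_{\rm alg}\le(1+C\Lambda\eta)\,L_F+\frac{C\Lambda k}{\eta}$$

*on every sequence and for every $F\in\mathcal F$. The constant $C$ depends only on $A$.*

**Proof** We split the loss into scales, expand each piece in coin tosses, and give each term its own learning rate. All constants depend only on $A$.

*Splitting into scales.* For $j\ge0$, let

$$N_j=2^{j-2},\qquad s_j=\varphi(1/N_j),\qquad v_j=v_{N_j}(u).$$

Let $q=\lceil A\rceil+1$ and $w(v)=(v(1-v))^q$. Regularity gives $\varphi(zu)\le\max\{1,z\}^A\varphi(u)$ for $z>0$. Hence $s_j\le\max\{1,1/(N_ju)\}^A\varphi(u)$ for $u>0$. Since $v_j(1-v_j)\le\min\{N_ju,1/(N_ju)\}$, we get

$$\sum_{j\ge0}s_jw(v_j)\le\varphi(u)\sum_{j\ge0}\min\Big\{N_ju,\frac1{N_ju}\Big\}\le4\varphi(u).\tag{3.1}$$

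At $u=0$ the left side vanishes as well.

Fix a nonnegative $C^\infty$ function $\chi$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\chi(2^jz)=1$ for all $z>0$. Define

$$g_j(v)=\frac{\chi(z)\,\varphi(z/N_j)}{s_j\,w(v)},\qquad z=\frac v{1-v},$$

for $v\in[1/3,2/3]$, and let $g_j=0$ elsewhere on $[0,1]$. Then

$$\varphi(u)=\sum_{j\ge0}s_j\,w(v_j)\,g_j(v_j)\qquad(0\le u\le4).\tag{3.2}$$

By Definition 2.1, the functions $g_j$ are $C$-Lipschitz, uniformly in $j$. If $\varphi$ is smooth, so are their derivatives. Put $\alpha=1$ in the smooth case and $\alpha=0$ otherwise.

*Expanding in coin tosses.* Let $\bar\xi_r$ be the mean of the first $r$ of a sequence of independent coins of bias $v$. For $l\ge1$, define

$$Z_{j,l}=g_j(\bar\xi_{2^l})-\mathbb E\big[g_j(\bar\xi_{2^{l-1}})\mid\bar\xi_{2^l}\big].$$

Given $\bar\xi_{2^l}$, the variable $\bar\xi_{2^{l-1}}$ has a rescaled hypergeometric law that does not depend on $v$. Thus $Z_{j,l}$ is a fixed function of $2^l$ coins. This conditional law has mean $\bar\xi_{2^l}$ and variance at most $2^{-l}$. The Lipschitz bound when $\alpha=0$, and Taylor's formula when $\alpha=1$, give

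$$|Z_{j,l}|\le C\,2^{-l(1+\alpha)/2}.\tag{3.3}$$

Let $L\ge1$ be the smallest integer with $2^{-L/2}\le\eta$, so that $\eta2^{L/2}\le\sqrt2$. Since $g_j(0)=g_j(1)=0$, the expectations telescope:

$$\sum_{l=1}^L\mathbb E Z_{j,l}=\mathbb E\,g_j(\bar\xi_{2^L}),\qquad \big|\mathbb E\,g_j(\bar\xi_{2^L})-g_j(v)\big|\le C\eta.\tag{3.4}$$

*Choosing the tests.* Set

$$\eta_l=\eta\,2^{l(1+\alpha/2)},\qquad S=\sum_{l=1}^L2^{-l\alpha/2}.$$

Then $1/2\le S\le C\Lambda$. By (3.3), for $l\le L$,

$$|\eta_lZ_{j,l}|\le C,\qquad\sum_{l=1}^L\eta_lZ_{j,l}^2\le CS\eta,\qquad\sum_{l=1}^L\frac{2^l}{\eta_l}=\frac S\eta.\tag{3.5}$$

Choose $J$ with $s_J\le1/T$. Let $\Psi_J(u)$ and $\varphi_J(u)$ be the sums over $j\le J$ of $s_jw(v_j)$ and $s_jw(v_j)g_j(v_j)$, respectively. The terms of (3.2) with $j>J$ vanish unless $u\le1/N_J$. Therefore

$$\varphi-1/T\le\varphi_J\le\varphi\quad\text{on }[0,4].$$

Take $2q$ further coins, and let $\gamma$ indicate that the first $q$ of them equal one and the others equal zero. Then $\mathbb E\gamma=w(v)$. For each $j\le J$ and $1\le l\le L$, use the test

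$$c=s_j/\eta_l,\qquad N=N_j,\qquad r=2q+2^l,\qquad G=\eta_l\,\gamma\,Z_{j,l}.$$

These functions $G$ are uniformly bounded, so $1-e^{-G}\ge G-CG^2$. By (3.4) and (3.5), there is a constant $C_1$ such that these tests contribute at most $\varphi_J+C_1S\eta\Psi_J$ to $f^+$, and at least $\varphi_J-C_1S\eta\Psi_J$ to $f^-$.

To cancel the deficit in $f^-$, add for each $j\le J$ the test

$$c=2C_1S\eta\,s_j,\qquad N=N_j,\qquad r=2q,\qquad G=\gamma.$$

These tests add $2C_1S\eta\Psi_J$ to $f^+$. As $1-e^{-1}\ge1/2$, they add at least $C_1S\eta\Psi_J$ to $f^-$. With (3.1), the complete list satisfies

$$f^-\ge\varphi-1/T,\qquad f^+\le(1+12C_1S\eta)\,\varphi\qquad\text{on }[0,4].$$

Finally, $D(N_j)\le Ck(j+1)$. By (3.5) and Definition 2.1,

$$K\le Ck\sum_{j\ge0}(j+1)s_j\Big(\frac S\eta+S\eta\Big)\le\frac{C'\Lambda k}\eta .$$

Lemma 2.3 completes the proof. ∎

Taking $\eta=\min\{1,\sqrt{k/B}\}$ gives the budget bounds. The time bound follows because no trial has loss above $\varphi(4)$.

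**Corollary 3.2** *For both centered and uncentered PCA with a smooth loss, Lifted MEG can be tuned to have regret $O(\sqrt{kB}+k)$ on sequences of budget $B$, or regret $O(\sqrt{kT})$ on all sequences. With a regular loss, it can be tuned to have regret $O\big((\sqrt{kB}+k)\log(2+B/k)\big)$.*

### 3.2 A Time Dependent Bound for Lipschitz Losses

For a Lipschitz loss, the logarithm in Corollary 3.2 can be moved under the square root. Let $\epsilon_1,\dots,\epsilon_T$ be independent fair signs. A sequence is *predictable* if its $t$th term depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. The sequential Rademacher complexity of our problem is

$$\mathrm{Rad}_T(\varphi)=\sup_{(x_t)\text{ predictable}}\ \mathbb E\sup_{F\in\mathcal F}\sum_{t=1}^T\epsilon_t\,\varphi(u(F,x_t)).$$

For a continuous loss on compact sets of decisions and instances, the minimax regret of randomized algorithms is at most twice this quantity (Rakhlin et al., 2015a).

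**Theorem 3.3** *Consider uncentered PCA with a loss that is $1$-Lipschitz on $[0,1]$. For $T\ge k$, both $\mathrm{Rad}_T(\varphi)$ and the minimax regret are $O\big(\sqrt{kT\log(2T/k)}\big)$, with an absolute constant.*

The proof is in Appendix C. It splits the instances online into components at different scales. The components share a total squared norm of at most $T$, which saves a square root over bounding each scale separately.

## 4. General Lower Bounds and Optimal Algorithms

### 4.1 Smooth Losses

The lower bounds of Nie et al. (2016) use coordinate vectors, for which the linear loss reduces to a problem about sets of experts. With a nonlinear loss, the algorithm may benefit from subspaces that are not aligned with the coordinates. We therefore draw the points from a sphere in $\mathbb R^{2k}$, so that all $k$-dimensional subspaces of $\mathbb R^{2k}$ have the same expected loss.

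**Theorem 4.1** *Consider uncentered PCA with a smooth loss and $k\le n/2$. Every algorithm can be forced to have regret*

- *$\Omega(\sqrt{kT})$, if $T\ge k$;*
- *$\Omega(\sqrt{kB}+k)$ on a sequence of budget $B$, if $T\ge\max\{k,B/\varphi(1)\}$.*

*The constants depend only on $\varphi$. If $d\mapsto\varphi(d^2)$ is convex, the same bounds hold for centered PCA.*

The proof is in Appendix D. Together with Corollary 3.2, it shows that Lifted MEG is optimal.

**Corollary 4.2** *Under the conditions of Theorem 4.1, the minimax regret is $\Theta(\sqrt{kT})$ in terms of the number of trials and $\Theta(\sqrt{kB}+k)$ in terms of the budget. This covers every power $p>0$ of the distance in the uncentered problem, and every power $p\ge1$ in the centered problem.*

### 4.2 A Loss with Kinks

Define $\psi(0)=0$ and $\psi(2^j)=(-2)^j/6$ for $j\in\mathbb Z$, and interpolate linearly between consecutive powers of two. Let

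$$\varphi_\diamond(u)=u+\psi(u).$$

The slope of $\varphi_\diamond$ alternates between $1/2$ and $3/2$ on dyadic intervals. In particular, it is increasing, Lipschitz and regular.

**Theorem 4.3** *There is an absolute constant $k_0$ such that, for $k_0\le k\le n/2$ and $T\ge k^2$, every algorithm for uncentered PCA with loss $\varphi_\diamond$ can be forced to have regret $\Omega(\sqrt{kT\log k})$.*

The proof is in Appendix E. The adversary runs tournaments among directions, halving their number in each of $\Theta(\log k)$ rounds. The final direction has inner product of order $d^{-1/2}$ with each of the $d$ winners of an earlier round. A smooth loss responds to this symmetric fluctuation only to second order. A kink responds to first order, and this makes all rounds contribute equally.

At $T=k^2$, Theorems 3.3 and 4.3 match. For the linear loss, $\mathrm{Rad}_T(\mathrm{id})\le\sqrt{kT}$, since $\|P\|_F=\sqrt k$ and $\mathbb E\|\sum_t\epsilon_tx_tx_t^\top\|_F\le\sqrt T$. This gives the following consequence.

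**Corollary 4.4** *For $T=k^2$ and $k_0\le k\le n/2$, the minimax regret of uncentered PCA with loss $\varphi_\diamond$ is $\Theta(\sqrt{kT\log T})$. In particular, composition with a fixed Lipschitz function can increase sequential Rademacher complexity by a factor $\Omega(\sqrt{\log T})$.*

| Loss | Upper bound | Lower bound |
|---|---|---|
| Squared distance (Nie et al., 2016) | $\sqrt{kB}+k$ | $\sqrt{kB}+k$ |
| Any smooth loss | $\sqrt{kB}+k$ | $\sqrt{kB}+k$ |
| Any Lipschitz loss | $\sqrt{kT\log(2T/k)}$ | $\sqrt{kT\log k}$ for $\varphi_\diamond$ and $T\ge k^2$ |

Table 4.1: Regret of uncentered PCA with $k\le n/2$, omitting constants that depend only on the loss.

## 5. Conclusion

The optimal regret of online PCA does not require a linear loss. It holds for every smooth loss, and MEG still attains it after a change of parameter space. A kink can cost the square root of a logarithm. This cost is specific to the online problem: with i.i.d. data, the classical contraction inequality gives excess risk $O(\sqrt{k/T})$ for every Lipschitz loss.

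Lifted MEG works with very large matrices. Some computational difficulty is inherent, since for $1\le p<2$ the batch problem is NP-hard to approximate within a factor $1+1/\mathrm{poly}(n)$ (Clarkson and Woodruff, 2015). We do not know whether a polynomial time algorithm can guarantee loss $O(L_F+k)$. The exact rates for $k>n/2$, and the exact budget dependence for losses with kinks, also remain open.

## Appendix A. Proof of Lemma 2.2

Put $y=(x,1)/\sqrt2\in\mathbb R^{n+1}$, so that $\|y\|\le1$. Let $E$ be the $n\times(n+1)$ matrix $[\,I-P,\ -\mu\,]$, and let $M=2NE^\top E$. Then

$$y^\top My=N\,u(F,x).$$

Since $EE^\top=I-P+\mu\mu^\top$, the matrix $M$ has the eigenvalue $0$ with multiplicity $k+1$, the eigenvalue $2N$ with multiplicity $n-k-1$, and one further eigenvalue $2N\lambda$, where $\lambda=1+\|\mu\|^2\in[1,2]$.

*Symmetric tensors.* For a matrix $S$ on $\mathbb R^{n+1}$, let $\Gamma(S)$ be the direct sum, over all degrees $\nu\ge0$, of the restrictions of $S^{\otimes\nu}$ to the symmetric tensors. Then $\Gamma(SS')=\Gamma(S)\Gamma(S')$.

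Suppose $S$ is symmetric with eigenvalues $s_i$. The normalized symmetric products of its eigenvectors form an orthonormal eigenbasis of $\Gamma(S)$. They are indexed by $a\in\{0,1,\dots\}^{n+1}$, and the vector with index $a$ has degree $\sum_ia_i$ and eigenvalue $\prod_is_i^{a_i}$. Summing geometric series gives

$$\operatorname{tr}\Gamma(S)=\frac1{\det(I-S)}\qquad(0\preceq S\prec I).\tag{A.1}$$

Now take $S=M(I+M)^{-1}$ and define

$$\rho^\circ=\det(I-S)\,\Gamma(S),\qquad H^\circ=I-\Gamma(I-yy^\top).$$

Then $\rho^\circ$ is positive semi-definite with trace one, and $0\preceq H^\circ\preceq I$. Apply (A.1) to $S^{1/2}(I-yy^\top)S^{1/2}$ and use the matrix determinant lemma:

$$1-\operatorname{tr}(\rho^\circ H^\circ)=\frac{\det(I-S)}{\det\big(I-S+S^{1/2}yy^\top S^{1/2}\big)}=\frac1{1+y^\top My}.$$

Thus $\operatorname{tr}(\rho^\circ H^\circ)=v_N(u(F,x))$.

*Relative entropy.* Define $\pi^\circ$ in the same way as $\rho^\circ$, with $2NI$ in place of $M$. It does not depend on $F$. In each degree it is a positive multiple of the identity, so it is diagonal in the eigenbasis of $\rho^\circ$.

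As a distribution on the indices $a$, the eigenvalues of $\rho^\circ$ are the law of independent geometric variables whose means are the eigenvalues of $M$. For $\pi^\circ$, all the means are $2N$. Therefore $\Delta(\rho^\circ,\pi^\circ)$ is a sum of $n+1$ ordinary relative entropies.

Each mean $0$ contributes $\log(1+2N)$, and each mean $2N$ contributes nothing. For the last term, recall that a geometric variable is a Poisson variable with an exponentially distributed mean. By data processing, this term is at most the relative entropy between exponential laws with means $2N\lambda$ and $2N$. That equals $\lambda-1-\log\lambda\le1$. Hence $\Delta(\rho^\circ,\pi^\circ)\le D(N)/2$.

*Truncation.* Under $\rho^\circ$ the expected degree is $\operatorname{tr}M\le2N(n+1)$. By Markov's inequality, the degrees above $2N(n+1)/\delta$ have mass at most $\delta$. Discard these degrees from all three operators, and normalize the two states to obtain $\rho_F$ and $\pi$. The matrix $\rho_F$ is continuous in $F$.

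The trace against $H^\circ$ changes by at most $\delta$. By the chain rule for relative entropy,

$$(1-\delta)\,\Delta(\rho_F,\pi)\le\Delta(\rho^\circ,\pi^\circ).$$

Since $\delta\le1/2$, the lemma follows. ∎

## Appendix B. Proof of Lemma 2.3

We follow Tsuda et al. (2005). The Pythagorean inequality for Bregman projections gives $\Delta(W_F,W_t)\le\Delta(W_F,\widehat W_t)$ for all $t$. The Golden–Thompson inequality gives $\operatorname{tr}\widehat W_{t+1}\le\operatorname{tr}(W_te^{-X_t})$. Hence

$$\begin{aligned}
\Delta(W_F,W_t)-\Delta(W_F,W_{t+1})&\ge-\operatorname{tr}(W_FX_t)+\operatorname{tr}W_t-\operatorname{tr}\widehat W_{t+1}\\
&\ge-\operatorname{tr}(W_FX_t)+\operatorname{tr}\big(W_t(I-e^{-X_t})\big).
\end{aligned}$$

Summing over $t$ and using $W_t=\mathbb E[W_{F_t}]$ yields

$$\sum_t\mathbb E\operatorname{tr}\big(W_{F_t}(I-e^{-X_t})\big)\le\sum_t\operatorname{tr}(W_FX_t)+\Delta(W_F,\widehat W_1).\tag{B.1}$$

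Within one block, the matrices $H_{x,\xi}$ commute, are positive semi-definite, and sum to $I$. Jensen's inequality in a common eigenbasis gives

$$\exp\Big(-\sum_\xi G(\xi)H_{x,\xi}\Big)\preceq\sum_\xi e^{-G(\xi)}H_{x,\xi}.$$

Also, $\operatorname{tr}(\rho_F^{\otimes r}H_{x,\xi})$ is the probability of $\xi$ under independent coins of bias $\operatorname{tr}(\rho_FH_x)$. Finally, $\Delta(c\rho_F^{\otimes r},c\pi^{\otimes r})=cr\Delta(\rho_F,\pi)$. Thus, at $\delta'=0$, every flat satisfies

$$\begin{aligned}
\operatorname{tr}(W_FX_t)&\le f^+(u(F,x_t))+O(\delta),\\
\operatorname{tr}\big(W_F(I-e^{-X_t})\big)&\ge f^-(u(F,x_t))-O(\delta),\\
\Delta(W_F,\widehat W_1)&\le K.
\end{aligned}$$

The hidden constants depend only on the list of tests, because the expectations are fixed polynomials in the biases.

Choose $\delta$ so that these errors total at most $1/2$ in (B.1). This fixes the dimension. The matrices $X_t$ are uniformly bounded, and $\Delta(\cdot,\widehat W_1)$ is uniformly continuous on bounded sets of positive semi-definite matrices. A sufficiently small $\delta'>0$ therefore adds at most another $1/2$. ∎

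## Appendix C. Proof of Theorem 3.3

Fix a predictable sequence $(x_t)$. Regard $P$ and $a_t=x_tx_t^\top$ as vectors under the Frobenius inner product, so that $\|P\|=\sqrt k$ and $\|a_t\|\le1$. The loss of $P$ is $f_t(y_t)$, where $y_t=\langle P,a_t\rangle$ and $f_t(y)$ is $\varphi$ evaluated at $\|x_t\|^2-y$ clipped to $[0,1]$. The functions $f_t:\mathbb R\to[0,1]$ are predictable and $1$-Lipschitz.

*Filters.* A filter with threshold $\kappa\ge1$ keeps an orthonormal list, initially empty. It splits each input of norm at most one into its projection on the span of the list, called the *output*, and a *residual* $r_t$. It then updates $S=\sum_{s\le t}r_sr_s^\top$. While $S$ has a unit eigenvector that is orthogonal to the list and has eigenvalue at least $\kappa$, the filter appends such a vector.

Later residuals are orthogonal to a listed vector, so that vector remains an eigenvector of $S$ with the same eigenvalue. It follows that $\|S\|_{\rm op}\le\kappa+1$ at all times, and that the list has length at most $\operatorname{tr}(S)/\kappa$.

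Connect filters $j=0,1,\dots$ in series, with thresholds $2^j$. Filter $0$ receives $a_t$, and filter $j+1$ receives the output of filter $j$. Let $r_t^j$ be the residuals of filter $j$, and let $d_j$ be the final length of its list. A filter with $2^j>T$ always outputs zero. Hence $a_t=\sum_jr_t^j$, and repeated use of Pythagoras gives $\|a_t\|^2=\sum_j\|r_t^j\|^2$. Therefore

$$\sum_j2^jd_j\le T,\qquad \sum_t\langle z,r_t^j\rangle^2\le2^{j+1}\|z\|^2\quad\text{for all }z.\tag{C.1}$$

The residuals of a filter lie in the span of its inputs so far. Thus, for $j\ge1$, the vector $r_t^j$ lies in the span of the vectors listed by filter $j-1$ before trial $t$.

*Approximations.* For $j\ge1$, let $\theta^j\in\mathbb R^{d_{j-1}}$ be the coordinates of $P$ along the final list of filter $j-1$. Its norm is at most $\sqrt k$.

Fix a level $i\ge0$. For each $j>i$, round $\theta^j$ to a point $\vartheta^j$ of a fixed net of the ball of radius $\sqrt k$ in $\mathbb R^{d_{j-1}}$. Take a net of precision $\sqrt k\,2^{i-j}$ and size at most $2^{(j-i+2)d_{j-1}}$. Define

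$$y_t^{[i]}=\sum_{j>i}\sum_m\vartheta_m^j\,\langle e_m^{j-1},r_t^j\rangle,$$

where $e_m^{j-1}$ runs over the vectors listed by filter $j-1$ before trial $t$. By (C.1),

$$\|y-y^{[i]}\|_2\le\sum_{j\le i}\sqrt{k2^{j+1}}+\sum_{j>i}2^{i-j}\sqrt{k2^{j+1}}\le C\sqrt{k2^i}.\tag{C.2}$$

The rounded vectors have a prefix-free description. For each $j>i$ with $d_{j-1}>0$, write $j-i$ and $d_{j-1}$ in unary, followed by the index in the net. Finish with an end marker. The length is

$$b_i\le C\Big(1+\sum_{j>i}(j-i)d_{j-1}\Big).$$

With $I=\lfloor\log_2(T/k)\rfloor$, inequality (C.1) gives

$$\sum_{i=0}^I2^ib_i\le CT.\tag{C.3}$$

The description of $P$ depends on the whole sign sequence. However, each *fixed* description defines a predictable sequence $y^{[i]}$ for all sign sequences, with missing coordinates read as zero.

*Chaining.* Let $g^\omega$ be countably many predictable real sequences with prefix-free descriptions of lengths $b(\omega)$. For every $\lambda>0$,

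$$\mathbb E\sup_\omega\Big(\sum_t\epsilon_tg_t^\omega-\frac\lambda2\|g^\omega\|_2^2-\frac{b(\omega)}\lambda\Big)\le0.\tag{C.4}$$

This follows from Jensen's inequality, Kraft's inequality, and the bound $\mathbb E\exp(\lambda\sum_t\epsilon_tg_t-\lambda^2\|g\|_2^2/2)\le1$ for predictable $g$.

Write

$$f_t(y_t)=f_t(y_t^{[I]})+\sum_{i=0}^{I-1}\big(f_t(y_t^{[i]})-f_t(y_t^{[i+1]})\big)+\big(f_t(y_t)-f_t(y_t^{[0]})\big).$$

We bound the contribution of each part to $\mathbb E\sup_P\sum_t\epsilon_tf_t(y_t)$.

The first part has squared norm at most $T$. By (C.3), its description length is $b_I\le Ck$. So (C.4) with $\lambda=\sqrt{k/T}$ bounds its contribution by $C\sqrt{kT}$. The last part contributes at most $C\sqrt{kT}$, by (C.2) and Cauchy–Schwarz.

For the $i$th difference, apply (C.4) to pairs of descriptions, with parameter $\lambda2^{-i}$. By (C.2) and (C.3), all the differences together contribute at most $C\lambda kI+CT/\lambda$. Optimizing $\lambda$ and adding the three parts gives $\mathrm{Rad}_T(\varphi)\le C\sqrt{kT(I+1)}$. ∎

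## Appendix D. Proof of Theorem 4.1

Choose $u_*\in(0,1/2]$ with $\beta=\varphi'(u_*)>0$. By continuity of $\varphi'$, there is $0<\delta\le u_*/4$ such that $h(u)=\varphi(u)-\beta u$ is $(\beta/4)$-Lipschitz on $[u_*-2\delta,u_*+2\delta]$. Draw $x_t=(y_t,z_t)$ independently and uniformly from the sphere of squared radius $2u_*$ in $\mathbb R^k\times\mathbb R^k\subseteq\mathbb R^n$.

*The loss of the algorithm.* All $k$-dimensional subspaces of $\mathbb R^{2k}$ have the same expected loss

$$e=\mathbb E\,\varphi(\|z_1\|^2)\ge\varphi(u_*)/2.$$

No subspace of $\mathbb R^n$ does better. Indeed, the compression of its projection matrix to $\mathbb R^{2k}$ has rank at most $k$ and eigenvalues at most one, so it is dominated by a rank $k$ projection of $\mathbb R^{2k}$.

If $\varphi(d^2)$ is convex in $d$, no flat does better either. This follows from the symmetry of $x_t$ and the inequality $\varphi(\|a-\mu\|^2)+\varphi(\|a+\mu\|^2)\ge2\varphi(\|a\|^2)$. So every algorithm has expected total loss at least $Te$.

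*The comparator.* Choose $\gamma$ with $\sin2\gamma=\delta$. For an orthogonal $k\times k$ matrix $U$, consider the subspace $\{(a\cos\gamma,\ Ua\sin\gamma):a\in\mathbb R^k\}$. Its squared distance from $x_t$ is

$$u_t(U)=\|z_t\|^2\cos^2\gamma+\|y_t\|^2\sin^2\gamma-\delta\langle z_t,Uy_t\rangle .$$

Call trial $t$ *good* if $|\|y_t\|^2-u_*|\le\delta$. In a good trial, $|u_t(U)-u_*|\le2\delta$ for all $U$. The probability of a good trial is positive for every $k$ and tends to one as $k\to\infty$. It is therefore at least some $c_0>0$ depending only on $\varphi$.

Condition on all the norms $\|y_t\|$, and let $s$ be the number of good trials. The directions of all the $y_t$ and $z_t$ are now independent and uniform. The conditional mean $e_t=\mathbb E\varphi(u_t(U))$ is the same for every fixed $U$, and its unconditional mean is $e$.

Let $M=\sum_{t\text{ good}}z_ty_t^\top$, and let $\|M\|_*$ be its trace norm. Choose an orthogonal $U^*$, as a function of $M$, with $\langle U^*,M\rangle=\|M\|_*$. The other trials are independent of $U^*$, so its expected loss in each of them is $e_t$. The expected regret is therefore at least the average, over the norms, of

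$$\beta\delta\,\mathbb E\|M\|_*-\mathbb E\sup_U\sum_{t\text{ good}}\big(h(u_t(U))-\mathbb Eh(u_t(U))\big).\tag{D.1}$$

We use the classical contraction inequality: for fixed $1$-Lipschitz functions $h_t$ and a fixed bounded set of vectors $a$, we have $\mathbb E\sup_a\sum_t\epsilon_th_t(a_t)\le\mathbb E\sup_a\sum_t\epsilon_ta_t$ (Ledoux and Talagrand, 1991). After symmetrization, it bounds the second term of (D.1) by

$$2\cdot\frac{\beta\delta}4\ \mathbb E\Big\|\sum_{t\text{ good}}\epsilon_tz_ty_t^\top\Big\|_*=\frac{\beta\delta}2\,\mathbb E\|M\|_* .$$

Thus (D.1) is at least $\frac{\beta\delta}2\mathbb E\|M\|_*$.

*The trace norm.* In a good trial, $u_*/2\le\|y_t\|\|z_t\|\le u_*$. When the moments of $M$ are expanded, only terms in which each index occurs an even number of times survive. This gives

$$\mathbb E\operatorname{tr}(MM^\top)\ge\frac{u_*^2s}4,\qquad\mathbb E\operatorname{tr}\big((MM^\top)^2\big)\le u_*^4\Big(s+\frac{3s^2}k\Big).$$

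Hölder's inequality for the singular values gives $\mathbb E\sum_i\sigma_i^2\le(\mathbb E\sum_i\sigma_i)^{2/3}(\mathbb E\sum_i\sigma_i^4)^{1/3}$. Since $s\le T$ and $k\le T$,

$$\mathbb E\|M\|_*\ge\frac{u_*}8\,\frac s{\sqrt{1+3s/k}}\ge\frac{u_*}{16}\,s\,\sqrt{\frac kT}.$$

As $\mathbb Es\ge c_0T$, the expected regret is $\Omega(\sqrt{kT})$.

*Loss budgets.* Any $k$ points lie in a $k$-dimensional subspace. So $k$ trials force regret at least $ke=\Omega(k)$ with budget zero, which proves the budget bound when $B<k\varphi(1)$. Otherwise, use $\lfloor B/\varphi(1)\rfloor\ge k$ trials. Every subspace then has loss at most $B$, and the regret is $\Omega(\sqrt{kB})=\Omega(\sqrt{kB}+k)$. In both cases, fill the remaining trials with $x_t=0$. ∎

## Appendix E. Proof of Theorem 4.3

Constants in this proof are absolute, and $k$ is sufficiently large. All points lie in $\mathbb R^k\times\mathbb R^k$.

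*Simulating a signed loss.* Given a vector $z$ and a sign $\epsilon$, the adversary presents a point as follows. If $\epsilon=1$, it presents $z$ with probability $2/3$ and $z/\sqrt2$ otherwise. If $\epsilon=-1$, it presents $z/\sqrt2$. Since $\psi(w/2)=-\psi(w)/2$, a subspace at squared distance $w$ from $z$ has expected loss

$$\tfrac23w+\epsilon\,h(w),\qquad h(w)=\tfrac16w+\tfrac12\psi(w).\tag{E.1}$$

The function $h$ is Lipschitz, and on $[1/8,1/2]$ it satisfies

$$h(w)=h(\tfrac14)+\tfrac16(w-\tfrac14)-\tfrac14\big|w-\tfrac14\big|.\tag{E.2}$$

*The tournaments.* Let $d_1$ be the largest power of two not exceeding $\sqrt k$. Set

$$J=\lfloor\tfrac12\log_2d_1\rfloor,\qquad d_j=2^{1-j}d_1,\qquad T_0=\lfloor T/J\rfloor.$$

There are $J$ rounds of $T_0$ trials, and any remaining trials use $x_t=0$. The parameters $p_0\le1/8$ and $\tau^2\le1/2$ are fixed below.

For each $b=1,\dots,k$, independently choose a uniformly random subspace $V_1^b\subseteq\mathbb R^k$ of dimension $d_1$. Round $j$ proceeds as follows.

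1. Draw a uniformly random orthonormal basis $y_{b,1},\dots,y_{b,d_j}$ of each $V_j^b$.
2. In each trial, draw an independent fair sign $\epsilon_t$. With probability $p_0$, the trial is a *probe*: it receives a uniformly random label $(b,i)$ and uses $z_t=\tau(e_b,y_{b,i})$, where $e_b$ is a coordinate vector. Otherwise it is labeled a *filler*, and $z_t$ is drawn as described below.
3. Let $S_{b,i}$ be the sum of the signs of the probes labeled $(b,i)$ in this round. For each $b$, pair the indices as $(1,2),(3,4),\dots$. In each pair the larger sum wins, with ties broken by a fair coin. Let $V_{j+1}^b$ be the span of the winning vectors.

Finally, draw a uniformly random unit vector $\theta_b\in V_{J+1}^b$. The comparator is the span of the $k$ vectors $(e_b,\theta_b)$. Let $\Theta$ be the matrix with columns $\theta_b$.

Conditionally on the labels of all trials, the $k$ tournaments are independent, and the winners of the pairs are independent fair choices. Together with rotation invariance, this has three consequences.

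- The bases and the vectors $\theta_b$ are jointly independent of the labels.
- The $\theta_b$ are independent and uniform on the unit sphere. Those with $b'\ne b$ are independent of all the variables of tournament $b$.
- Given the first $j-1$ rounds and the subspaces $V_j^b$, each $\theta_b$ is uniform on the unit sphere of $V_j^b$.

*The fillers.* Let $\Sigma_j$ be $1/d_j$ times the sum of the projection matrices of $V_j^1,\dots,V_j^k$. It is the conditional expectation of $\Theta\Theta^\top$ at the start of round $j$. A square matrix with independent uniform unit columns satisfies $\mathbb E\|\Theta\|_{\rm op}^2\le C_0$ for an absolute constant $C_0\ge1$ (Vershynin, 2012, Theorem 5.39).

Call round $j$ *live* if $\|\Sigma_j\|_{\rm op}\le2C_0$. By Jensen's and Markov's inequalities, this has probability at least $1/2$. In a round that is not live, the adversary runs the tournaments as above but presents only zero vectors.

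In a live round, the second moment matrix $K_j$ of a probe satisfies

$$K_j\preceq\frac{2\tau^2}k\,(I\oplus\Sigma_j)\preceq\frac{2C_0}k\,I .$$

Set $p_0=1/(8C_0)$. Then $(I/(4k)-p_0K_j)/(1-p_0)$ is positive semi-definite and has trace at most one. A filler takes $z_t$ to be a unit eigenvector of this matrix with probability equal to its eigenvalue, and zero with the remaining probability. In every live trial, $z_t$ therefore has second moment $I/(4k)$ on $\mathbb R^{2k}$.

By (E.1), the algorithm has expected loss at least $1/6$ in a live trial. The second moment of $z_t$ is unchanged by conditioning on all bases and all $\theta_b$, since these are independent of the labels. So the first term of (E.1) has expectation exactly $1/6$ for the comparator. Filler signs are independent of the comparator and contribute zero. The expected regret in round $j$ is thus at least

$$-\,\mathbb E\Big[\mathbf 1_{\rm live}\sum_{b,i}S_{b,i}\,h(w_{b,i})\Big],\tag{E.3}$$

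where $w_{b,i}$ is the squared distance from $\tau(e_b,y_{b,i})$ to the comparator.

*The distances.* Write $y=y_{b,i}$, $\theta=\theta_b$ and $s=\langle y,\theta\rangle$. Let

$$R=\Big(I+\sum_{b'\ne b}\theta_{b'}\theta_{b'}^\top\Big)^{-1},$$

which is independent of $(S_{b,i},y,\theta)$. The comparator is the graph of $\Theta$. By the formula for the distance to a graph and the Sherman–Morrison identity,

$$\frac{w_{b,i}}{\tau^2}=(y-\theta)^\top(I+\Theta\Theta^\top)^{-1}(y-\theta)=(y-\theta)^\top R(y-\theta)-\frac{\big((y-\theta)^\top R\theta\big)^2}{1+\theta^\top R\theta}.\tag{E.4}$$

Rotation invariance gives $\mathbb ER=\rho I$ for a number $\rho$ depending only on $k$. We have $1/2\le\rho\le1$, because $R\preceq I$ and $\operatorname{tr}R^{-1}\le2k$.

Fix unit vectors $a,a'$, and let $R'$ be obtained from $R$ by deleting the term $b'$. The deletion changes $a^\top Ra'$ by at most $|a^\top R'\theta_{b'}|\,|a'^\top R'\theta_{b'}|$. This product has second moment at most $3/k^2$. The Efron–Stein inequality therefore gives $\operatorname{Var}(a^\top Ra')\le3/k$.

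The right side of (E.4) is a Lipschitz function of three such bounded forms. Replacing $R$ by $\rho I$ yields

$$\mathbb E\big[\,|w_{b,i}-\tau^2Q(s)|\ \big|\ S_{b,i},y,\theta\,\big]\le\frac C{\sqrt k},\qquad Q(s)=2\rho(1-s)-\frac{\rho^2(1-s)^2}{1+\rho}.\tag{E.5}$$

Here $5/6\le Q(0)\le3/2$ and $|Q'(0)|\ge2/3$. Fix $\tau^2=1/(4Q(0))$, which lies in $[1/6,3/10]$, and put $\kappa=\tau^2Q'(0)$. Then $|\kappa|\ge1/9$, and (E.2) gives

$$h(\tau^2Q(s))=h(\tfrac14)+\tfrac16\kappa s-\tfrac14|\kappa s|+O(s^2)\qquad(|s|\le1).\tag{E.6}$$

*The regret of one round.* Condition on the first $j$ rounds. If $y$ lost, then $s=0$. If $y$ won, then $s$ is a coordinate of a uniform unit vector in dimension $d_j/2$. In that case $s$ is symmetric, $\mathbb Es^2=2/d_j$, and $\mathbb E|s|\ge c/\sqrt{d_j}$.

The conditional mean of (E.6) is therefore $h(1/4)$ for a loser and $h(1/4)-m_j$ for a winner, where $m_j$ is deterministic. Since $d_j\ge\sqrt{d_1}$ is large, $m_j\ge c'/\sqrt{d_j}$.

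The sums $S_{b,i}$ are independent of whether the round is live. They have mean zero and variance

$$\lambda=\frac{p_0T_0}{kd_j},$$

and $\lambda\ge1$ because $T\ge k^2$. Let $S,S'$ be the sums of one pair. Their difference is a sum of independent symmetric variables in $\{0,\pm1\}$, with second moment $2\lambda$ and fourth moment at most $2\lambda+12\lambda^2$. By Hölder's inequality,

$$\mathbb E\max\{S,S'\}=\tfrac12\,\mathbb E|S-S'|\ge c\sqrt\lambda .$$

The constant $h(1/4)$ contributes zero to (E.3). There are $kd_j/2$ pairs, and the round is live with probability at least $1/2$. Using (E.5) and $\mathbb E|S_{b,i}|\le\sqrt\lambda$ for the error, we find that (E.3) is at least

$$kd_j\sqrt\lambda\,\Big(\frac c{\sqrt{d_j}}-\frac C{\sqrt k}\Big).$$

Since $d_j\le\sqrt k$, this is $\Omega(k\sqrt{d_j\lambda})=\Omega(\sqrt{kT_0})$. Summing over the $J=\Theta(\log k)$ rounds gives expected regret $\Omega(\sqrt{kT\log k})$. ∎
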